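# Negative Curvature Search over Convex Cones with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many stochastic Hessian vector products are needed, in the worst case, to find a direction of negative curvature inside a closed convex cone $K\subseteq\mathbb R^d$. The cost is governed by the variance $\nu(K)$ of the conic intrinsic volumes, which vanishes exactly for subspaces. We propose an algorithm that, for every cone, either finds curvature at most $-\epsilon$ or certifies that there is none below $-2\epsilon$, using $\tilde{\mathcal O}((1+\nu(K))\epsilon^{-4})$ products. We further establish a matching lower bound: over cones with variance at most $\nu$, where $\nu\ge1$, the worst-case complexity is $\tilde\Theta(\epsilon^{-2}\min\{d,\nu\epsilon^{-2}\})$. Moreover, the nonnegative orthant requires $\Omega(d)$ products even at constant accuracy and without noise, so no projected version of Oja's algorithm can keep its nearly dimension-free guarantee. Finally, we specialize the results to boxes and simplices. All bounds count oracle calls and not arithmetic.

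## 1 Introduction

In this paper, we study the cone-constrained eigenvalue problem

$$\lambda_K(H):=\min_{u\in K,\ \|u\|=1}u^\top Hu,\qquad H=\mathbb E_\theta[\hat H(\theta)],\tag{1.1}$$

where $K\ne\{0\}$ is a known closed convex cone and $H$ is accessible only through products $\hat H(\theta)v$.

This problem underlies second-order stationarity in constrained stochastic optimization. The augmented Lagrangian framework of Bollapragada and Kumar [6] asks each subproblem solver for a point with $\lambda_K(H)\ge-\epsilon$. There, $K$ is the tangent cone of a convex set $\mathcal X$ and $H$ is the Hessian of the augmented Lagrangian. If $K$ is a subspace, Oja's algorithm performs the required search with $\tilde{\mathcal O}(\epsilon^{-2})$ products. The authors of [6] report knowing no counterpart for other cones. Their solver-specific results assume $\mathcal X=\mathbb R^d$, and their experiments monitor the unconstrained smallest eigenvalue.

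We ask *which property of a cone determines the number of products that this search costs.* The dimension and the number of active constraints do not. A vertex of an $m$-dimensional box and a vertex of an $m$-dimensional simplex both have $m$ active constraints, and their tangent cones are linearly isomorphic. We show that, at a fixed small accuracy, the first costs $\Omega(m)$ products and the second costs $\operatorname{polylog}(m)$.

### 1.1 Notation and Preliminary Definitions

We write $\mathbb B$ for the Euclidean unit ball, $\Pi_S$ for the projection onto a closed convex set $S$, $K^\circ$ for the polar cone, and $v_+$ for the positive part of a vector. Matrix norms are operator norms unless marked $F$ (Frobenius). The letter $g$ denotes a standard Gaussian vector, and $w(S):=\mathbb E\sup_{p\in S}g^\top p$ is the Gaussian width. Moreau's decomposition $u=\Pi_K(u)+\Pi_{K^\circ}(u)$ is orthogonal, and

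$$\operatorname{dist}(u,K)=\|\Pi_{K^\circ}(u)\|=\max_{y\in K^\circ\cap\mathbb B}y^\top u.\tag{1.2}$$

Constants $c,C>0$ are universal. The notation $\tilde{\mathcal O}$ hides powers of $\log(d/(\epsilon p_f))$, where $p_f$ is the failure probability. For standard Gaussian comparison and concentration inequalities, see [22].

**Assumption 1.1.** The matrix $\hat H(\theta)$ is symmetric and $\|\hat H(\theta)\|\le1$ almost surely. For hidden i.i.d. samples $\theta_1,\theta_2,\dots$, an algorithm may adaptively request $\hat H(\theta_i)v$ for any $i$ and $v$.

**Definition 1.1.** An *$\epsilon$-search* over $K$ returns either a unit vector $u\in K$ with $u^\top Hu\le-\epsilon$, or the symbol $\perp$. The latter is correct only if $\lambda_K(H)\ge-2\epsilon$.

For $K=\mathbb R^d$, this is the specification of Oja's algorithm in [6, Definition 4.1].

**Definition 1.2.** The *sample complexity* $\mathcal W$ of an algorithm is the number of products it requests. We write $\mathcal W^*(K,\epsilon)$ for the smallest budget with which an $\epsilon$-search can succeed with probability at least $2/3$ for every oracle satisfying Assumption 1.1.

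**Definition 1.3.** Let $V_K\in\{0,\dots,d\}$ be distributed according to the conic intrinsic volumes of $K$, and set $\nu(K):=\operatorname{Var}(V_K)$.

For polyhedral $K$, the variable $V_K$ is the dimension of the face whose relative interior contains $\Pi_K(g)$. In general, we only use the Steiner formula of [13]: $\|\Pi_K(g)\|^2$ is chi-squared with a random number $V_K$ of degrees of freedom.

### 1.2 Contributions

We make three contributions, which are summarized in Table 1.

1. We give an $\epsilon$-search over an arbitrary closed convex cone with $\mathcal W=\tilde{\mathcal O}((1+\nu(K))\epsilon^{-4})$ (Theorem 3.4). It needs no eigengap, warm start or statistical model for $H$.

2. We prove that the better of this algorithm and forming the whole matrix is worst-case optimal in $d$, $\nu$ and $\epsilon$ simultaneously, up to logarithms (Theorem 4.3). The lower bound covers all randomized adaptive algorithms. In particular, some cones with $\nu(K)\le1$ raise the cost from Oja's $\epsilon^{-2}$ to $\epsilon^{-4}$.

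3. We show that, at fixed accuracy, the cost is the number of active bounds for a box and the number of nonzero coordinates for a sparse point of a simplex, up to logarithms (Section 5).

**Table 1.** Sample complexity of an $\epsilon$-search. The last three rows are proved here, for the parameter ranges stated in Sections 4 and 5.

| Cone | Upper bound | Lower bound |
|---|---|---|
| Subspace [1, 3] | $\tilde{\mathcal O}(\epsilon^{-2})$ | – |
| Any cone, by forming the matrix | $\tilde{\mathcal O}(d\epsilon^{-2})$ | – |
| **Worst cone with $\nu(K)\le\nu$** | $\tilde{\mathcal O}(\epsilon^{-2}\min\{d,\nu\epsilon^{-2}\})$ | $\Omega(\epsilon^{-2}\min\{d,\nu\epsilon^{-2}\})$ |
| **Box, $m$ active bounds** | $\tilde{\mathcal O}(m\epsilon^{-2})$ | $\Omega(m\epsilon^{-2})$ |
| **Simplex with free variables, $s$ nonzeros** | $\tilde{\mathcal O}(s\epsilon^{-4})$ | $\Omega(s\epsilon^{-2})$ |

### 1.3 Literature Review

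**Cone-Constrained Eigenvalues.** Deciding the sign of (1.1) over the orthant is NP-hard [17]. Methods for constrained second-order stationarity therefore restrict the feasible set or assume access to a quadratic programming routine [15, 18]. NP-hardness does not bound the number of products.

The closest algorithms are the message-passing and projected power methods for cone-constrained PCA [7, 16, 23]. Their guarantees require a planted signal, or an eigengap together with a suitable starting point. To our knowledge, the product complexity of (1.1) for general cones has not been studied.

**Conic Geometry and Sketching.** The mean of $V_K$ is the statistical dimension [2], which governs sketch sizes for constrained least squares [19]. The variance is at most twice the mean [13], and it can be far smaller. Goldstein, Nourdin and Peccati [9] bound the variance by the mean projection. Kabluchko [10, Theorem 5.32] shows that it is comparable to a squared Gaussian distance from $K$ to the nearest subspace.

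These two results are our geometric input. Our sketches combine the matrix deviation inequality [12] with the deflation idea of Hutch++ [14].

**Query Lower Bounds.** Truncated likelihood ratios were used for adaptive PCA lower bounds in [20]. Our hard matrix follows the non-Gaussian component model [5]. Hiding a vector in a random subspace was used in [4] to give evidence of computational hardness for nonnegative PCA. The bounds below are unconditional.

### 1.4 Paper Organization

Section 2 presents the algorithm and proves its correctness. Section 3 bounds its sample complexity, and Section 4 proves the lower bounds. Section 5 treats specific constraint sets, and Section 6 concludes. Three auxiliary proofs appear in Appendix A.

## 2 Algorithmic Framework

Throughout Sections 2 and 3, let $\nu=\nu(K)$. We first associate with $K$ a subspace $L$. The cone contains most of $L$ approximately, and it has small width orthogonally to $L$.

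**Lemma 2.1.** *The following hold.*

(i) $\nu\le2\|\mathbb E\,\Pi_K(g)\|^2$.

(ii) *There is a subspace $L$ with $\mathbb E\|\Pi_K(g)-\Pi_Lg\|^2\le4\nu$.*

(iii) *For this $L$ and every subspace $S\subseteq L$,*

$$\mathbb E\operatorname{dist}(\Pi_Sg,K)^2\le4\nu,\qquad w(\Pi_S(K^\circ\cap\mathbb B))\le2\sqrt\nu,\qquad w(\Pi_{L^\perp}(K\cap\mathbb B))\le2\sqrt\nu.$$

Part (i) is from [9], and part (ii), up to the constant, is from [10]. A proof is included in Appendix A.1.

Fix $\epsilon\in(0,1/2]$ and put $\eta:=\epsilon/50$. For a sample size $n$, define

$$A_i:=\hat H(\theta_i)+75\eta I,\qquad A:=\frac1n\sum_{i=1}^nA_i,\qquad Q(u):=u^\top Au+\frac{\operatorname{dist}(u,K)^2}{2\eta}.$$

Then $\|A_i\|\le2$. We call $u$ *acceptable* if $Q(u)<4\eta\|u\|^2$.

Suppose $E$ is a subspace on which $D:=\Pi_EA|_E\succeq\eta I$, and let $Z:=\Pi_{E^\perp}(K\cap\mathbb B)$. For $z\in Z$ and a multiplier $y\in K^\circ$, we eliminate the variables in $E$. With $b:=\Pi_E(Az+y)$,

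$$\Psi(z,y):=\min_{x\in E}\big\{(x+z)^\top A(x+z)+2y^\top(x+z)\big\}=z^\top Az+2y^\top z-b^\top D^{-1}b.\tag{2.1}$$

The minimizer is $x(z,y):=-D^{-1}b$. We require a model $\hat\Psi$, which can be evaluated without further products, satisfying the inexactness condition

$$|\hat\Psi(z,y)-\Psi(z,y)|\le\frac\eta2\big(1+\|y\|^2+\|x(z,y)\|^2\big)\qquad\forall z\in Z,\ y\in K^\circ.\tag{2.2}$$

**Algorithm 1** (Negative curvature search over a cone).

1. Fix the $n$ samples defining $A$. Set $U=\{0\}$ and $\kappa=\lfloor\nu/\eta^2\rfloor+1$.
2. While $\dim U<\kappa$, set $E=L\cap U^\perp$ and run Oja's algorithm on $E$.
   - If it returns a unit $v\in E$ with $v^\top Av\le2\eta$, replace $U$ by $U\oplus\operatorname{span}(v)$.
   - If it certifies $D\succeq\eta I$, or if $E=\{0\}$, go to Step 4.
3. Compute $A$ on a basis of $U$, choose an acceptable $u\in U$, and go to Step 7.
4. Build a model $\hat\Psi$ satisfying (2.2).
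5. Choose $z\in Z$ with $\sup_{y\in K^\circ}\{\hat\Psi(z,y)-\eta\|y\|^2\}\le-2\eta$. If none exists, return $\perp$.
6. Find $x\in E$ with $Q(x+z)\le\min_{x'\in E}Q(x'+z)+\eta/2$, and set $u=x+z$.
7. Return $\Pi_K(u)/\|\Pi_K(u)\|$.

**Remark 2.1.** The choices in Steps 3 and 5 are nonconvex searches over data already collected. They use no additional products, but we do not claim that they take polynomial time.

**Theorem 2.2** (Correctness). *Suppose that $\|A-75\eta I-H\|\le\eta$, that every call in Step 2 is correct, and that any model built in Step 4 satisfies (2.2). Then Algorithm 1 is well defined and performs an $\epsilon$-search.*

*Proof.* We first show that Step 7 is correct for any acceptable $u$. Let $\bar u=\Pi_K(u)$ and $h=\|u-\bar u\|$, so that $\|u\|^2=\|\bar u\|^2+h^2$. Since $\|A\|\le2$ and $4\eta+2\le1/(4\eta)$,

$$\bar u^\top A\bar u\le u^\top Au+4\|\bar u\|h+2h^2<4\eta\|\bar u\|^2+4\|\bar u\|h-\frac{h^2}{4\eta}\le20\eta\|\bar u\|^2.$$

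The strict inequality forces $\bar u\ne0$. The returned vector has curvature at most $(20-75+1)\eta<-\epsilon$ with respect to $H$.

*Case (i): Step 3 is reached.* The vectors found in Step 2 form an orthonormal basis of $U$. By Lemma 2.1(iii),

$$\mathbb E\big[Q(\Pi_Ug)-4\eta\|\Pi_Ug\|^2\big]\le2\eta\kappa+2\nu/\eta-4\eta\kappa<0.$$

Hence $U$ contains an acceptable vector.

*Case (ii): Step 4 is reached.* We first check that $\perp$ is never returned wrongly. Suppose $\lambda_K(H)<-2\epsilon$. Then some unit $u^*\in K$ satisfies $u^{*\top}Au^*\le-24\eta$. Write $u^*=x^*+z^*$ with $x^*\in E$ and $z^*\in Z$. Fix $y\in K^\circ$ and let $x_y=x(z^*,y)$. Since $y^\top u^*\le0$ and $D\succeq\eta I$,

$$\Psi(z^*,y)\le-24\eta-\eta\|x_y-x^*\|^2.$$

Combining (2.2) with $\frac12\|x_y\|^2\le\|x_y-x^*\|^2+1$ gives $\hat\Psi(z^*,y)-\eta\|y\|^2\le-22\eta$. Thus $z^*$ passes the test in Step 5.

Now let $z$ be any point that passes the test. Let $x^\sharp$ minimize $Q(\cdot+z)$ over $E$, and put $y=\Pi_{K^\circ}(x^\sharp+z)/(2\eta)$. The optimality condition is $\Pi_E(A(x^\sharp+z)+y)=0$, so $x^\sharp=x(z,y)$. By Moreau's decomposition and (2.2),

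$$Q(x^\sharp+z)=\Psi(z,y)-2\eta\|y\|^2\le-\tfrac32\eta+\tfrac\eta2\|x^\sharp\|^2.$$

The function $Q(\cdot+z)$ is $2\eta$-strongly convex on $E$, so the point from Step 6 has $\|x-x^\sharp\|^2\le1/2$. Therefore

$$Q(x+z)\le-\eta+\tfrac\eta2\|x^\sharp\|^2\le-\tfrac\eta2+\eta\|x\|^2<4\eta\|x+z\|^2,$$

and $x+z$ is acceptable. ∎

## 3 Sample Complexity

The main task is to build the model. We begin with two subroutines.

**Lemma 3.1.** *Let $E$ be a subspace and $\delta,\varepsilon'\in(0,1/2)$. Each of the following succeeds with probability at least $1-\delta$.*

(i) *A call in Step 2, using $\mathcal O(\eta^{-2}\operatorname{polylog}(d/(\eta\delta)))$ products.*

(ii) *If $D\succeq\eta I$ and $t\in[0,2]$, the computation of $(D+tI)^{-1}v$ to relative error $\varepsilon'$, using $\mathcal O((n+\eta^{-2})\log(1/(\varepsilon'\delta)))$ products.*

The proof is in Appendix A.2.

Suppose that Step 4 is reached, and define $\mathcal T:=Z+\Pi_E(K^\circ\cap\mathbb B)\subseteq2\mathbb B$. Since $E^\perp=U\oplus L^\perp$, Lemma 2.1(iii) gives

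$$w(\Pi_{U^\perp}\mathcal T)\le4\sqrt\nu.\tag{3.1}$$

**Lemma 3.2.** *Let $R\in\mathbb R^{d\times d}$ with $\|R\|\le3$, and let $\tau,\delta\in(0,1/2)$. Suppose that $Rv$ and $R^\top v$ can be evaluated with error at most $\frac\tau4\sqrt{\delta/d}\,\|v\|$. Then $\mathcal O(\kappa+(\nu+\log(1/\delta))\tau^{-2})$ evaluations produce a matrix $\hat R$ such that, with probability at least $1-2\delta$,*

$$\sup_{p\in\mathcal T}\big|\|\hat Rp\|-\|Rp\|\big|\le\tau.$$

*Proof.* Evaluate $R$ on an orthonormal basis of $U$, and let $F$ be the span of the answers. Then $\|\Pi_{F^\perp}R\Pi_U\|_F\le1$. Put $\mathcal T'=\Pi_{F^\perp}R\mathcal T\subseteq6\mathbb B$. Splitting $\mathcal T$ along $U$ and $U^\perp$, and using (3.1) and the Sudakov–Fernique inequality, we get $w(\mathcal T')\le2+12\sqrt\nu$.

Let $G$ be a $q\times d$ standard Gaussian matrix. By [12, Theorem 1.4], with probability at least $1-\delta$,

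$$\sup_{v\in\mathcal T'}\big|\|Gv\|-\sqrt q\|v\|\big|\le C\big(w(\mathcal T')+6\sqrt{\log(1/\delta)}\big).$$

Choose $q=\mathcal O((\nu+\log(1/\delta))\tau^{-2})$ so that the right side is at most $\tau\sqrt q/2$.

Let the rows of $\Omega$ be an orthonormal basis of $F$, followed by the rows of $G\Pi_{F^\perp}/\sqrt q$. Then $\|\Omega v\|^2=\|\Pi_Fv\|^2+\|G\Pi_{F^\perp}v\|^2/q$. Hence $\big|\|\Omega Rp\|-\|Rp\|\big|\le\tau/2$ on $\mathcal T$.

Evaluate $R^\top$ on the rows of $\Omega$ to obtain an approximation $\hat R$ of $\Omega R$. Since $\mathbb E\|\Omega\|_F^2=d$, Markov's inequality gives $\|\hat R-\Omega R\|\le\tau/4$ with probability at least $1-\delta$. This adds at most $\tau/2$ to the error on $\mathcal T$. ∎

A single sketch of $D^{-1}$ would lose powers of $\eta$, since $\|D^{-1}\|$ can be $1/\eta$. We therefore sketch each spectral scale separately.

**Lemma 3.3.** *A model satisfying (2.2) can be built, with probability at least $1-p_f/3$, using $\tilde{\mathcal O}((1+\nu)\eta^{-2}(n+\eta^{-2}))$ products.*

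*Proof.* For $z\in Z$ and $y\in K^\circ$, put $p=z+\Pi_Ey$, $\rho=\max\{1,\|y\|\}$ and $x=x(z,y)$. Then $p\in\rho\mathcal T$ and $b=Bp$, where $B:=\Pi_EA\Pi_{E^\perp}+\Pi_E$ has norm at most $3$.

Consider matrices $R,R'$ of norm at most $3$, and apply Lemma 3.2 to $(R\pm R')/2$. Polarization then estimates $(Rp)^\top R'p$, simultaneously for all $(z,y)$, with error at most

$$2\tau\rho(\|Rp\|+\|R'p\|)+2\tau^2\rho^2.\tag{3.2}$$

Let $J=\lceil\log_2(1/\eta)\rceil$ and $\tau=\eta/(120J)$. For $0\le j\le J$, define

$$\eta_j=2^j\eta,\qquad S_j=\eta_j\big(D+(\eta_j-\eta)I\big)^{-1},$$

with $S_j$ extended by zero on $E^\perp$. We have $\|S_j\|\le1$. Since $b=-Dx$, we also have $\|S_jb\|\le\eta_j\|x\|$. The resolvent identity $S_j/\eta_j-S_{j+1}/\eta_{j+1}=S_jS_{j+1}/\eta_{j+1}$ telescopes to

$$b^\top D^{-1}b=\sum_{j=0}^{J-1}\frac{(S_jBp)^\top S_{j+1}Bp}{\eta_{j+1}}+\frac{(S_JBp)^\top Bp}{\eta_J}.\tag{3.3}$$

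Define $\hat\Psi$ from (2.1) by estimating each inner product in (3.3), as well as $z^\top Az=(\Pi_{E^\perp}p)^\top A\Pi_{E^\perp}p$. The term $2y^\top z$ is known exactly.

By (3.2), the $j$th summand has error at most $3\tau\rho\|x\|+2\tau^2\rho^2/\eta_{j+1}$. The two remaining estimates each have error at most $26\tau\rho^2$, because $\|p\|\le2\rho$ and $\eta_J\ge1$. Therefore

$$|\hat\Psi-\Psi|\le3J\tau\rho\|x\|+\Big(\frac{2\tau}\eta+52\Big)\tau\rho^2\le\frac\eta{80}(\rho^2+\|x\|^2)+\frac{53\eta}{120}\rho^2.$$

This implies (2.2), since $\rho^2\le1+\|y\|^2$.

We use Lemma 3.2 a total of $2(J+2)$ times, each with $\tilde{\mathcal O}((1+\nu)\eta^{-2})$ evaluations. Each evaluation takes a constant number of products with $A$ and of solves from Lemma 3.1(ii). The required precision and a union bound over all calls affect only logarithmic factors. ∎

**Theorem 3.4** (Sample complexity). *Suppose Assumption 1.1 holds. For every closed convex cone $K$ and $\epsilon\in(0,1/2]$, Algorithm 1 performs an $\epsilon$-search with probability at least $1-p_f$, using*

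$$\mathcal W=\tilde{\mathcal O}\big((1+\nu(K))\,\epsilon^{-4}\big).$$

*Moreover, $\mathcal W^*(K,\epsilon)=\tilde{\mathcal O}\big(\epsilon^{-2}\min\{d,(1+\nu(K))\epsilon^{-2}\}\big)$.*

*Proof.* By the matrix Hoeffding inequality [21], $n=\mathcal O(\eta^{-2}\log(2d/p_f))$ samples give $\|A-75\eta I-H\|\le\eta$ with probability at least $1-p_f/3$. Steps 2 and 3 cost $\tilde{\mathcal O}(\kappa\eta^{-2})$, with total failure probability at most $p_f/3$. Step 4 is covered by Lemma 3.3.

The objective in Step 6 is $2\eta$-strongly convex. Its gradient is $(2/\eta)$-Lipschitz and has norm at most $2/\eta$ at $x=0$. Gradient descent therefore needs $\mathcal O(\eta^{-2}\log(1/\eta))$ iterations, each costing $n$ products. Theorem 2.2 gives correctness.

Alternatively, $dn$ products determine $A$. Return a minimizer of $\lambda_K(A)$ if this value is nonpositive, and return $\perp$ otherwise. This is also an $\epsilon$-search. ∎

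**Remark 3.1.** If products are exact, we can take $n=1$. The Lanczos method [11] and conjugate gradients then replace Lemma 3.1 at cost $\tilde{\mathcal O}(\eta^{-1/2})$ per call. This gives $\mathcal W=\tilde{\mathcal O}((1+\nu(K))\epsilon^{-5/2})$.

## 4 Lower Bounds

We hide a skewed vector in the range of an otherwise Gaussian matrix. Let $\pi$ be the law of $\xi'/\sqrt3$, where

$$\mathbb P(\xi'=-3)=\tfrac1{10},\qquad\mathbb P(\xi'=-1)=\tfrac12,\qquad\mathbb P(\xi'=2)=\tfrac25.$$

The first three moments of $\pi$ are those of a standard Gaussian, but its positive part has second moment $8/15>1/2$.

Let $k$ be large and $r=\lfloor10^{-6}k\rfloor$. Independently draw a uniform unit vector $a\in\mathbb R^r$, a vector $\xi\sim\pi^{\otimes k}$, and a $k\times r$ standard Gaussian matrix $G$. Set

$$X:=\xi a^\top+G(I-aa^\top).$$

**Lemma 4.1.** *With probability tending to one as $k\to\infty$, every $Y$ with $\|Y-X/\sqrt k\|\le10^{-4}$ satisfies:*

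(i) $\|(Ya)_+\|\ge0.73$, $\ \|Ya\|^2\ge0.995$, *and* $\ \|Y\|^2\le1.005$;

(ii) *every unit $v$ with $\|(Yv)_+\|>0.715$ has $|a^\top v|>1/400$.*

*Proof.* The first two bounds follow from $Xa=\xi$, the law of large numbers, and $\sqrt{8/15}>0.7302$. Decomposing a unit vector along $a$ and $a^\perp$ gives, in probability,

$$\|X\|^2\le\max\{\|\xi\|^2,\|G\|^2\}+\|G^\top\xi\|\le(1.001^2+0.001+o(1))k.$$

This proves the third bound.

By the Sudakov–Fernique inequality, the expected maximum of $u^\top Gv$ over unit $u\ge0$ and unit $v$ is at most $\sqrt{k/2}+\sqrt r<0.709\sqrt k$. Gaussian concentration then gives $\|(Yv)_+\|\le2|a^\top v|+0.71$ for all unit $v$, which proves (ii). ∎

Let $W_1,W_2,\dots$ be independent $k\times r$ standard Gaussian matrices. A *$\sigma$-query* multiplies one chosen copy $X+\sigma W_i$ by a chosen vector, from the left or from the right.

**Lemma 4.2.** *There is $c_0>0$ such that the following holds for all large $k$ and all $\sigma>0$. If an algorithm makes $T\le c_0\sigma^2k$ adaptive $\sigma$-queries and outputs a unit vector $\hat v$, then*

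$$\mathbb P(|a^\top\hat v|>1/400)\le3e^{-c_0k}.$$

*Proof.* Let $\phi_0$ be the constant in Lemma A.1, and set $c_0=10^{-8}\phi_0$.

*Reduction to fresh noise.* Let $\mathcal V$ and $\mathcal V'$ be the spans of the earlier right and left queries to copy $i$. Given $X$ and the history, the block $\Pi_{\mathcal V'^\perp}W_i\Pi_{\mathcal V^\perp}$ remains standard Gaussian on these complements.

A new right query may be assumed to be a unit vector $v\perp\mathcal V$. The component of its answer in $\mathcal V'$ is already known. The remaining component has the law of $\Pi_{\mathcal V'^\perp}(Xv+\sigma g)$ with a fresh $g$. Left queries are symmetric. We may thus assume that each answer is $Xv+\sigma g$ or $X^\top v'+\sigma g$, with a unit query and fresh noise. We also fix the algorithm's random seed.

Let $\Lambda_t$ be $\sigma^{-2}\sum vv^\top$, summed over the right queries up to time $t$. Define $\Lambda'_t$ in the same way for left queries. Both have trace at most $c_0k$. Put

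$$\Phi_t:=a^\top\Lambda_t(I+\Lambda_t)^{-1}a.$$

Let $\mathcal F_t$ be generated by $a$ and the first $t$ answers. The sequence $\Phi_t$ is nondecreasing, and $\Phi_{t+1}$ is $\mathcal F_t$-measurable.

*The likelihood ratio.* Let $\mathbb P_0$ be the model in which $\xi$ is standard Gaussian, with density $\varphi$. Under $\mathbb P_0$, the matrix $X$ is standard Gaussian and independent of $a$.

Its posterior given $\mathcal F_t$ is Gaussian. In eigenbases of $\Lambda'_t$ and $\Lambda_t$, with eigenvalues $\lambda'_i$ and $\lambda_j$, the entries are independent with variances $(1+\lambda'_i+\lambda_j)^{-1}$. Hence $\xi=Xa$ has a Gaussian posterior density $p_t$, with some mean $m$ and covariance eigenvalues

$$\sum_j\frac{a_j^2}{1+\lambda'_i+\lambda_j}\in\Big[\frac{1-\Phi_t}{1+\lambda'_i},\ 1-\Phi_t\Big].$$

Here $a_j$ are the coordinates of $a$ in the eigenbasis of $\Lambda_t$. It follows that $p_t$ is pointwise at most $\prod_i(1+\lambda_i')^{1/2}\le e^{c_0k/2}$ times the density of $N(m,(1-\Phi_t)I)$.

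Given $(a,\xi)$, the answers have the same law in both models. By Bayes' formula, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ on $\mathcal F_t$ is

$$\ell_t=\int\frac{p_t(\xi)}{\varphi(\xi)}\,\pi^{\otimes k}(d\xi)\le e^{c_0k/2}\prod_{i=1}^k\omega(m_i,\Phi_t),$$

where $\omega$ is defined in Lemma A.1. That lemma gives

$$\ell_t\le e^{3c_0k/2}\qquad\text{on }\{\Phi_t\le\phi_0\}.\tag{4.1}$$

*Change of measure.* Let $\mathcal E=\{\Phi_T>\phi_0\}\cup\{|a^\top\hat v|>1/400\}$. Under $\mathbb P_0$, the vector $a$ is uniform given the answers. The quantity $\sqrt{\Phi_T}$ is then a 1-Lipschitz function of $a$, with median at most $\sqrt{2c_0k/r}\le\sqrt{\phi_0}/2$.

Lévy's inequality bounds the probability of exceeding the median by $s$ by $e^{-(r-2)s^2/2}$. Apply it to $\sqrt{\Phi_T}$ and to $\pm a^\top\hat v$. Since $\phi_0\le400^{-2}$, for large $k$,

$$\mathbb P_0(\mathcal E)\le3e^{-(r-2)\phi_0/8}\le3e^{-10c_0k}.$$

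Let $t^*=\max\{t\le T:\Phi_t\le\phi_0\}$. Then $\mathcal E\cap\{t^*=t\}\in\mathcal F_t$ for every $t\le T$. Indeed, for $t<T$ this event equals $\{\Phi_t\le\phi_0<\Phi_{t+1}\}$. By (4.1),

$$\mathbb P(\mathcal E)=\sum_{t=0}^T\mathbb E_0\big[\ell_t\mathbf 1_{\mathcal E\cap\{t^*=t\}}\big]\le e^{3c_0k/2}\,\mathbb P_0(\mathcal E)\le3e^{-c_0k}.\qquad∎$$

**Theorem 4.3** (Lower bounds). *There are $c,C,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

(i) *For every $\nu\ge1$ and $d\ge C\log(1/\epsilon)$, some closed convex cone $K\subseteq\mathbb R^d$ with $\nu(K)\le\nu$ satisfies*

$$\mathcal W^*(K,\epsilon)\ge c\,\epsilon^{-2}\min\{d,\nu\epsilon^{-2}\}.$$

(ii) *Let $\mathcal I$ be a set of $m\ge C\log(1/\epsilon)$ coordinates. Suppose that $u_{\mathcal I}\ge0$ for all $u\in K$. Suppose also that each $t\in\mathbb R^m_+$ equals $u_{\mathcal I}$ for some $u\in K$ with $\|u\|^2\le2\|t\|^2$. Then $\mathcal W^*(K,\epsilon)\ge cm\epsilon^{-2}$.*

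*If products are exact, the respective bounds $c\min\{d,\nu\epsilon^{-2}\}$ and $cm$ hold.*

*Proof.* Set $\beta=10^4\epsilon\le1$. In each case we construct a symmetric matrix $H(Y)$ that is affine in $Y\in\mathbb R^{k\times r}$. A product with $H(Y)$ needs one product with $Y$ and one with $Y^\top$. For $Y$ as in Lemma 4.1, we verify three properties:

- (a) $\|H(Y+\Delta)\|\le1$ whenever $\|\Delta\|\le3/\beta$;
- (b) $\lambda_K(H(Y))<-2\epsilon$;
- (c) every $u\in K$ with $u^\top H(Y)u<0$ determines a vector $v$ with $\|(Yv)_+\|>0.715\|v\|$.

Write $\zeta^*=(Ya)_+/\|(Ya)_+\|$.

*Case (i).* Let $k=\lfloor\min\{d/3,\nu/(12\beta^2)\}\rfloor$ and

$$K_1=\{(s,z)\in\mathbb R\times\mathbb R_+^k:\|z\|\le\beta s\},\qquad K=K_1\times\mathbb R^k\times\mathbb R^r,$$

padded with zero coordinates to dimension $d$. Subspace factors do not contribute to $\mathbb E\,\Pi_K(g)$. Hence Lemma 2.1(i) gives

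$$\nu(K)\le2w(K_1\cap\mathbb B)^2\le2(0.4+\beta\sqrt k)^2\le\nu.$$

For $u=(s,z,x,v)$, define

$$7u^\top H(Y)u=\beta\big[1.72(s^2+\|v\|^2)+\|x\|^2-2x^\top Yv\big]-2x^\top z.$$

Property (a) follows from $1.72+1.01+3+1\le7$.

Let $u\in K$ and $\zeta=z/\beta$, so that $\zeta\ge0$ and $\|\zeta\|\le s$. Minimizing over $x$ gives

$$\frac7\beta u^\top H(Y)u\ge1.72(s^2+\|v\|^2)-\|\zeta+Yv\|^2\ge2s\big(0.715\|v\|-\|(Yv)_+\|\big).$$

This proves (c).

At $u=(1,\beta\zeta^*,\zeta^*+Ya,a)$, the first inequality is an equality. Its value is at most $3.44-(1+0.995+1.46)=-0.015$, and $\|u\|^2\le7.5$. Thus $\lambda_K(H(Y))\le-20\epsilon/7$, which proves (b).

*Case (ii).* Let $k=\lfloor m/2\rfloor$. Select disjoint blocks $\zeta\in\mathbb R^k$ and $v^+,v^-\in\mathbb R^r$ of $u_{\mathcal I}$. With $v=v^+-v^-$, define

$$7u^\top H(Y)u=\beta\big[0.72\|u_{\mathcal I}\|^2-2\zeta^\top Yv\big].$$

Property (a) follows from $0.72+4.01\sqrt2\le7$. On $K$ we have $\|u_{\mathcal I}\|^2\ge\|\zeta\|^2+\|v\|^2\ge2\|\zeta\|\|v\|$, which gives (c).

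Take $\zeta=\zeta^*$ and $v^\pm=(\pm a)_+$, with the other coordinates in $\mathcal I$ equal to zero. Lift this vector to $u\in K$ with $\|u\|^2\le4$. The bracket is at most $-0.02$, which gives (b).

*Conclusion in both cases.* Take $Y=X/\sqrt k$ and, for a standard Gaussian matrix $W$, the oracle

$$\hat H(W)=H\Big(Y+\frac{W\,\mathbf 1\{\|W\|\le3\sqrt k\}}{\beta\sqrt k}\Big).$$

It is unbiased by symmetry. On the event of Lemma 4.1, it satisfies Assumption 1.1 by (a).

Suppose an $\epsilon$-search succeeds with probability $2/3$ using $N\le c_0k/(2\beta^2)$ products. The truncation affects one of its samples with probability at most $Ne^{-k/2}$. This is below $0.1$ for suitable $C$ and $\epsilon_0$.

Without truncation, the search is simulated by $2N$ $\sigma$-queries with $\sigma=1/\beta$. By (b), (c) and Lemma 4.1(ii), it yields a unit $\hat v$ with $|a^\top\hat v|>1/400$ with probability at least $2/3-0.1-o(1)$. This contradicts Lemma 4.2.

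For exact products, use $Y=(X+10^{-5}W_1)/\sqrt k$ and the noiseless oracle $H(Y)$. Lemma 4.1 still applies, and Lemma 4.2 with $\sigma=10^{-5}$ gives $N=\Omega(k)$. ∎

**Remark 4.1.** Case (i) explains the exponent four. A cone of aperture about $\epsilon$ can have about $\nu\epsilon^{-2}$ sign-constrained coordinates while its variance stays below $\nu$. The free variables make these coordinates affect the curvature at order $\epsilon$, and resolving each of them through the noise costs $\epsilon^{-2}$ products.

## 5 Specific Constraint Sets

We first treat boxes. These include the slack-variable sets used in [6].

**Theorem 5.1** (Boxes). *Let $K=\mathbb R^m_+\times\mathbb R^{d-m}$, so that $\nu(K)=m/4$. If $\epsilon\le\epsilon_0$ and $m\ge C\log(1/\epsilon)$, then $\mathcal W^*(K,\epsilon)=\tilde\Theta(m\epsilon^{-2})$. With exact products, $\Omega(m)$ are needed.*

*Proof.* The variable $V_K-(d-m)$ is binomial with parameters $(m,1/2)$. The lower bounds follow from Theorem 4.3(ii).

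For the upper bound, call Oja's algorithm once on $E=\{0\}\times\mathbb R^{d-m}\subseteq K$. Any vector it returns is acceptable.

Otherwise, run Steps 4–7 with this $E$. Case (ii) of Theorem 2.2 uses only $D\succeq\eta I$ and (2.2). Since $\Pi_EK^\circ=\{0\}$, the function $\Psi-2y^\top z$ is the quadratic form of an $m\times m$ Schur complement. Computing that matrix to error $\eta/2$ takes $\mathcal O(m)$ solves and products with $A$, and gives (2.2). The penalty in $Q(x+z)$ does not depend on $x$, so Step 6 is one more solve. ∎

**Theorem 5.2** (Simplices). *Let $\mathcal X$ be the product of the probability simplex in $\mathbb R^{d_1}$ with $\mathbb R^{d_2}$. Let $K$ be its tangent cone at a point whose simplex component has $s\le d_1/2$ nonzero entries. Then*

$$\nu(K)\le4s\log(ed_1/s)\qquad\text{and}\qquad\mathcal W^*(K,\epsilon)=\tilde{\mathcal O}(s\epsilon^{-4}).$$

*If $\epsilon\le\epsilon_0$ and $s\ge C\log(1/\epsilon)$, then also $\mathcal W^*(K,\epsilon)=\Omega(s\epsilon^{-2})$.*

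*Proof.* Let $S$ be the support. Then $K=K_1\times\mathbb R^{d_2}$, where $K_1=\{u:\sum_iu_i=0,\ u_i\ge0\text{ for }i\notin S\}$. The polar of $K_1$ contains every $y$ with $y_i=t$ on $S$ and $y_i\le t$ elsewhere. For $t=\sqrt{2\log(d_1/s)}$, Lemma 2.1(i) gives

$$\nu(K)\le2\,\mathbb E\operatorname{dist}(g,K_1^\circ)^2\le2\big[s(1+t^2)+d_1e^{-t^2/2}\big]=4s\log(ed_1/s).$$

The upper bound now follows from Theorem 3.4.

For the lower bound, let $\mathcal I$ consist of $s$ simplex coordinates outside $S$. Lift $p\in\mathbb R^s_+$ by placing $-\sum_ip_i/s$ on each coordinate of $S$. This at most doubles the squared norm, so Theorem 4.3(ii) applies. ∎

**Remark 5.1.** In the framework of [6], take $K=T_{\mathcal X}(x)$ and use the symmetric part of the stochastic augmented Lagrangian Hessian. If its norm is at most $M\ge2\epsilon$, Theorem 3.4 costs $\tilde{\mathcal O}((1+\nu(K))(M/\epsilon)^4)$ products after rescaling.

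The output $\perp$ certifies the curvature condition of the subproblem with tolerance $2\epsilon$. It also certifies the condition on $T_{\mathcal X}(x)\cap\operatorname{Null}(\nabla c(x))$ for the multiplier $\lambda+\alpha c(x)$, because the two quadratic forms agree on that null space. A complete subproblem solver would additionally need a rule for taking feasible steps, which we do not address.

## 6 Final Remarks

We showed that the variance of the conic intrinsic volumes bounds the cost of negative curvature search for every closed convex cone. We also determined the worst-case cost as a function of this variance, the dimension and the accuracy, up to logarithms. Several questions remain.

- The variance is not a lower bound for every individual cone. A circular cone of angle $\epsilon/8$ has large variance in high dimension, yet it suffices to estimate the curvature along its axis. A cone-by-cone characterization is open.
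- With exact products, our bounds $\Omega(\nu\epsilon^{-2})$ and $\tilde{\mathcal O}(\nu\epsilon^{-5/2})$ in high dimension do not match.
- The lower bounds concern algorithms that return a direction, and do not cover the pure decision problem.
- Algorithm 1 reuses samples. We do not know whether the same rate is attainable with one product per sample.

## A Additional Results

**Lemma A.1.** *For $m\in\mathbb R$ and $\phi\in[0,1)$, let*

$$\omega(m,\phi):=(1-\phi)^{-1/2}\,\mathbb E_{\xi\sim\pi}\exp\Big(\frac{\xi^2}2-\frac{(\xi-m)^2}{2(1-\phi)}\Big).$$

*There is $\phi_0\in(0,400^{-2}]$ such that $\omega(m,\phi)\le1+10^{-8}\phi$ for all $m$ and all $\phi\le\phi_0$.*

*Proof.* The first four moments of $\xi'$ are $0,3,0,15$, and $\mathbb E\xi'^{2j}\le15\cdot9^{j-2}$ for $j\ge2$. For $j\ge2$, the AM–GM inequality gives

$$\frac{x^{2j+1}}{(2j+1)!}\le\frac12\frac{x^{2j}}{(2j)!}+\frac35\frac{x^{2j+2}}{(2j+2)!}.$$

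Consequently, for $t\ne0$,

$$\mathbb Ee^{t\xi'}\le1+\frac32t^2+\frac{15}{16}t^4+\sum_{j\ge3}31.5\cdot9^{j-2}\frac{t^{2j}}{(2j)!}<e^{3t^2/2}.$$

The last step compares coefficients. We have $15/16<9/8$, and $31.5\cdot9^{j-2}\le3^j(2j-1)!!$ by induction from $j=3$. Hence $\omega(m,0)=e^{-m^2/2}\mathbb Ee^{m\xi}<1$ for $m\ne0$, while $\omega(0,0)=1$.

Next, $\partial_\phi\omega(0,0)=(1-\mathbb E\xi^2)/2=0$. So $\partial_\phi\omega\le10^{-8}$ on some rectangle $[-\rho,\rho]\times[0,\rho]$, and the claim holds there.

Finally, $\omega(m,\phi)\to0$ as $|m|\to\infty$, uniformly in $\phi\le1/2$. By compactness, $\omega\le1$ on $\{|m|\ge\rho\}$ for all sufficiently small $\phi$. ∎

### A.1 Proof of Lemma 2.1

The map $\Pi_K$ is the 1-Lipschitz gradient of the convex function $\frac12\|\Pi_K(\cdot)\|^2$. Its Jacobian is therefore symmetric with $0\preceq\nabla\Pi_K\preceq I$ almost everywhere. Let $M=\mathbb E\nabla\Pi_K(g)=\mathbb E[\Pi_K(g)g^\top]$.

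Let $h_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\Pi_K$. Then $h_0=\|\mathbb E\,\Pi_K(g)\|^2$ and $h_1=\operatorname{tr}M^2$. Since $g^\top\Pi_K(g)=\|\Pi_K(g)\|^2$,

$$\sum_jh_j=\operatorname{tr}M,\qquad\sum_jjh_j=\mathbb E\|\nabla\Pi_K(g)\|_F^2\le\operatorname{tr}M.$$

Subtracting gives $\sum_{j\ge2}(j-1)h_j\le h_0$.

The gradient of $\|\Pi_K(\cdot)\|^2$ is $2\Pi_K$, so $\operatorname{Var}\|\Pi_K(g)\|^2=\sum_j4h_j/(j+1)$. By the Steiner formula,

$$\nu=\operatorname{Var}\|\Pi_K(g)\|^2-2\,\mathbb E\|\Pi_K(g)\|^2=2h_0-2\sum_{j\ge2}\frac{j-1}{j+1}h_j\in\big[\tfrac43h_0,\,2h_0\big].$$

This proves (i).

Let $\mu_i$ be the eigenvalues of $M$, and let $L$ be spanned by the eigenvectors with $\mu_i\ge1/2$. Then

$$\mathbb E\|\Pi_K(g)-\Pi_Lg\|^2=\sum_i\min\{\mu_i,1-\mu_i\}\le2\operatorname{tr}(M-M^2)=2\sum_{j\ne1}h_j\le4h_0\le4\nu.$$

This proves (ii).

For $S\subseteq L$, Jensen's inequality gives $\mathbb E\operatorname{dist}(\Pi_Sg,K)^2\le\mathbb E\operatorname{dist}(\Pi_Lg,K)^2\le4\nu$. The first width bound in (iii) follows from (1.2). For the second, apply (1.2) to $K^\circ$ and use

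$$\operatorname{dist}(\Pi_{L^\perp}g,K^\circ)\le\|\Pi_{L^\perp}g-\Pi_{K^\circ}(g)\|=\|\Pi_K(g)-\Pi_Lg\|.\qquad∎$$

### A.2 Proof of Lemma 3.1

(i) We use the following guarantee for Oja's algorithm; see [1] and [3, Lemma 16]. Suppose we have i.i.d. symmetric matrices of norm $\mathcal O(1)$ with mean $N$. With probability at least $1-\delta$ and the stated number of products, the algorithm either finds a unit $v$ with $v^\top Nv\le-\eta$ or correctly certifies $N\succeq-2\eta I$. Apply this to $\Pi_E(A_i-3\eta I)|_E$, with $i$ uniform in $\{1,\dots,n\}$.

(ii) This is the variance-reduced solver used in [8]. Let $N_i=\Pi_EA_i|_E+tI$, $N=D+tI$ and $x^*=N^{-1}v$. Then $\|N_i\|\le4$ and $N\succeq\eta I$.

Starting from $x=0$, iterate $x\leftarrow x-\alpha(N_ix-v)$ with uniform $i$ and $\alpha=\eta/1024$. The error $e=x-x^*$ becomes $e^+=e-\alpha(N_ie+(N_i-N)x^*)$. Hence

$$\mathbb E\|e^+\|^2\le(1-2\alpha\eta+32\alpha^2)\|e\|^2+128\alpha^2\|x^*\|^2\le(1-\alpha\eta)\|e\|^2+\frac{\alpha\eta}8\|x^*\|^2.$$

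After $\lceil3/(\alpha\eta)\rceil$ steps, the mean squared error is at most $\|x^*\|^2/4$. Compute the residual exactly with $n$ products and repeat on the residual system. Each round divides the mean squared error by at least four, and Markov's inequality completes the proof. ∎
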